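\documentclass[11pt,a4paper]{article}
\usepackage[vmargin=2.5cm,hmargin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\T}{\mathcal T}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\CL}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Inverse Linear Quadratic Control with Poisson Jumps and No Probing Noise: The Sharp Worst-Case Approximation Ratio}
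\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model-free inverse reinforcement learning algorithms of Du, Li, Li and Xu for linear jump-diffusion systems inject probing noise into the input. We determine what can be guaranteed when this noise is removed. The learner knows the expert's gain $K$, control weight $R$ and closed-loop dynamics. It must choose a state weight under which the expert is optimal up to a factor, from every initial state and for every system consistent with these data. Suppose that the control block of the expert's Q-function satisfies $Q_{uu}\le\gamma^2R$. We prove that the best factor valid for all closed loops, in all dimensions, is exactly $(1+2\gamma)^2$. It equals $9$ when the control does not enter the noise. The factor is attained by the semidefinite weight $\frac{\gamma}{1+\gamma}K^\top RK$, which uses no trajectory data. The matching lower bound holds with one input and rests on Fatou's theorem. With many inputs it also holds for randomized learners, with probability arbitrarily close to one. Without a bound on $Q_{uu}$, a two-dimensional example with one Poisson process admits no finite factor.
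\end{abstract}

\section{Introduction}\label{sec1}

Inverse optimal control (IOC) asks for a cost functional that explains an observed feedback law. For known deterministic linear dynamics the linear quadratic (LQ) case is classical. Kalman \cite{Kalman} characterized optimal single-input gains by the return difference inequality, and Boyd {\em et al.} \cite{Boyd} recovered cost weights from linear matrix inequalities.

Inverse reinforcement learning (IRL) \cite{Ng} has led to methods that replace the model by data. Xue {\em et al.} \cite{Xue} gave an inverse Q-learning scheme in discrete time. Qu {\em et al.} \cite{Qu} worked directly with input-output trajectories, and Sun and Jia \cite{Sun} treated multiplicative Brownian noise. Du {\em et al.} \cite{Du} recently proposed two algorithms for systems with Poisson jumps. Both aim at an \emph{equivalent weight}, that is, a state weight whose optimal gain is the expert's gain, and both require experiments. The first adds probing noise to the expert's input. The second lets the learner drive the system with a probed behavior policy. A learner who has only recorded demonstrations can do neither, so it is natural to ask how much survives without probing.

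For deterministic systems it is known that something is lost. Geadah {\em et al.} \cite{Geadah} described the ambiguities left by infinite-horizon closed-loop data. Yu and Ni \cite{YuNi} showed that the system matrices are identifiable from such data only if the gain varies sufficiently in time. Yu {\em et al.} \cite{Yu} computed a model and a cost that together reproduce an optimal trajectory, although that model need not be the true one. These results do not say how nearly optimal the expert is, on the true system, for a cost learned from stationary demonstrations. To our knowledge, no dimension-free guarantee or matching lower bound has been given, even without noise.

We call a weight \emph{$\rho$-equivalent} if, under that weight, the expert pays at most $\rho$ times the optimal cost from every initial state. We assume that the expert's control weight $R$ is known, which is only a normalization when there is one input. The effect of the control on the noise is measured by a number $\gamma\ge1$ with $Q_{uu}\le\gamma^2R$. Our results are the following.
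\begin{enumerate}[1)]
\item The semidefinite weight $\frac{\gamma}{1+\gamma}K^\top RK$ is $(1+2\gamma)^2$-equivalent for every such system, whatever the dimensions and the jump measure. If the closed loop is observable, positive definite weights come arbitrarily close to this factor (Theorem \ref{thm:upper}).
\item For every $\rho<(1+2\gamma)^2$ there is an observable single-input closed loop for which no weight is $\rho$-equivalent on all consistent systems (Theorem \ref{thm:lower}). In the worst case, therefore, unlimited demonstrations are worth no more than the gain alone. With many inputs, a randomized learner can be made to fail with probability arbitrarily close to one (Corollary \ref{cor:random}).
\item For every observable noise-free closed loop and $\gamma=1$, the best factor lies in $[3/2,9]$, and neither endpoint can be improved. If $\gamma$ is unrestricted, it is infinite for a two-dimensional closed loop with one Poisson process (Section \ref{sec5}).
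\end{enumerate}

Our criterion follows the competitive ratio for forward control design with limited model information, studied by Langbort and Delvenne \cite{LD} and Farokhi {\em et al.} \cite{FLJ}. Relative optimality gaps also appear in inverse optimization with known constraints \cite{Chan}. The upper bound starts from a stochastic form of Kalman's inequality. The lower bound uses the classical Laguerre network (see \cite{Wahlberg}), the Kalman--Yakubovich--Popov (KYP) lemma and Fatou's theorem. Its main step turns any successful choice of weights into a bounded holomorphic function, whose boundary values locate a system on which the choice fails.

Section \ref{sec2} states the problem. Sections \ref{sec3} and \ref{sec4} prove the upper and lower bounds. Section \ref{sec5} works out examples, and Section \ref{sec6} lists what remains open.

\textit{Notation}: The filtration is generated by a one-dimensional Brownian motion $W$ and an independent Poisson random measure with mark space $\mathcal E$, intensity measure $\lambda$ and compensated version $\widetilde N$. We write $\Sy^n$, $\Sy^n_+$ and $\Sy^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices. The Euclidean norm is $|\cdot|$, and $|x|_M^2=x^*Mx$. A process $Y$ is square integrable if $\E\int_0^\infty|Y|^2dt<\infty$.

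\section{Preliminaries and Problem Formulation}\label{sec2}

This section describes what unperturbed demonstrations can reveal and how a learned weight is assessed. As in \cite{Du}, the state $X\in\R^n$ and the control $u\in\R^m$ satisfy
\begin{equation}\label{sys}
dX=(AX+Bu)dt+(CX+Du)dW+\int_{\mathcal E}\big(E(e)X(t-)+F(e)u\big)\widetilde N(dt,de),\qquad X(0)=x,
\end{equation}
where $E$ and $F$ are square integrable with respect to $\lambda$. A predictable control is \emph{admissible} if $u$ and $X$ are square integrable. For a fixed $R\in\Sy^m_{++}$ and a weight $N\in\Sy^n_+$, let
\[
\J_N(x;u)=\E\int_0^\infty\big(|X|_N^2+|u|_R^2\big)dt.
\]
The expert applies $u_\T=KX_\T(t-)$, where $K$ is a stabilizer: $\E|X_\T(t)|^2\to0$ for every $x$. Put $A_K=A+BK$, $C_K=C+DK$ and $E_K=E+FK$. In terms of the deviation $v=u-KX(t-)$, system \eqref{sys} reads
\begin{equation}\label{dev}
dX=(A_KX+Bv)dt+(C_KX+Dv)dW+\int_{\mathcal E}\big(E_KX(t-)+Fv\big)\widetilde N(dt,de).
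\end{equation}

We call $\CL=(K,A_K,C_K,E_K,\lambda)$ the \emph{closed loop}. It determines the law of all demonstrations. The systems with closed loop $\CL$ are parametrized by $(B,D,F)$. We say that $\CL$ is \emph{observable} if $\E\int_0^\infty|u_\T|^2dt>0$ for every $x\ne0$, and \emph{noise-free} if $C_K=0$ and $E_K=0$. Define
\begin{align*}
\mathcal L(P)&=A_K^\top P+PA_K+C_K^\top PC_K+\int_{\mathcal E}E_K^\top PE_K\,\lambda(de),\\
\mathcal B(P)&=B^\top P+D^\top PC_K+\int_{\mathcal E}F^\top PE_K\,\lambda(de),\\
Q_{uu}(P)&=R+D^\top PD+\int_{\mathcal E}F^\top PF\,\lambda(de).
\end{align*}
The last matrix is the control block of the Q-function in \cite{Du}.

\begin{lemma}[{see \cite[Lemma 2.1]{Du}}]\label{lem:lyap}
The gain $K$ is a stabilizer if and only if $\mathcal L(P)<0$ for some $P>0$. Then $-\mathcal L$ is invertible on $\Sy^n$, and its inverse preserves $\Sy^n_+$ and $\Sy^n_{++}$.
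\end{lemma}

It\^o's formula with such a $P$ shows that every predictable square integrable $v$ gives an admissible control. Let $P_N$ solve $\mathcal L(P_N)+N+K^\top RK=0$. This matrix does not depend on $(B,D,F)$. It\^o's formula for $X^\top P_NX$ gives, for admissible $u$,
\begin{equation}\label{cost}
\J_N(x;u)=x^\top P_Nx+\E\int_0^\infty\Big[2v^\top\big(\mathcal B(P_N)+RK\big)X+v^\top Q_{uu}(P_N)v\Big]dt.
\end{equation}
Hence $u_\T$ minimizes $\J_N$ from every initial state if and only if
\begin{equation}\label{opt}
\mathcal B(P_N)+RK=0.
\end{equation}
For necessity, take $v=-\varepsilon(\mathcal B(P_N)+RK)X(t-)$ with $\varepsilon>0$ small.

\begin{definition}[Consistent systems]
For $1\le\gamma<\infty$, let $\mathcal S_\gamma(\CL)$ be the set of $(B,D,F)$ for which there exist $N_\T,P_\T\in\Sy^n_{++}$ with
\begin{equation}\label{cons}
\mathcal L(P_\T)+N_\T+K^\top RK=0,\qquad \mathcal B(P_\T)+RK=0,\qquad Q_{uu}(P_\T)\le\gamma^2R.
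\end{equation}
For $\gamma=\infty$ the last condition is omitted.
\end{definition}

Thus a consistent system produces the observed demonstrations, and the expert is exactly optimal on it for some target weights $(N_\T,R)$. The case $\gamma=1$ is the case $D=0$, $F=0$, with arbitrary state-dependent noise.

\begin{assumption}\label{ass}
The learner knows $\CL$, $R$ and $\gamma$. The true system is an unknown element of $\mathcal S_\gamma(\CL)$.
\end{assumption}

Knowing $\CL$ is at least as informative as any number of unperturbed demonstrations. Even so, exact equivalence is out of reach, because of the familiar scale ambiguity of $B$.

\begin{proposition}\label{prop:exact}
Let $K\ne0$. Every $N\in\Sy^n_{++}$ satisfies \eqref{opt} for some system in $\mathcal S_1(\CL)$. No weight in $\Sy^n_+$ satisfies \eqref{opt} for all of them.
\end{proposition}

\begin{proof}
Take $B=-P_N^{-1}K^\top R$. Then $(B,0,0)$ satisfies \eqref{cons} with $N_\T=N$, and $(B/2,0,0)$ satisfies it with $N_\T=2N+K^\top RK$. If $N'$ satisfied \eqref{opt} for both, then $B^\top P_{N'}=-RK=\frac12B^\top P_{N'}$, which forces $K=0$.
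\end{proof}

\begin{definition}[$\rho$-equivalent weight]
Let $\rho\ge1$. A weight $N\in\Sy^n_+$ is \emph{$\rho$-equivalent} for a system if
\[
\J_N(x;u_\T)\le\rho\,\J_N(x;u)\qquad\text{for all $x$ and all admissible $u$.}
\]
\end{definition}

For $\rho=1$ and $N>0$ this is the equivalent weight of \cite{Du}. We study the following passive version of the inverse stochastic LQ problem.

\medskip\noindent\textbf{Problem (PISLQ):} Under Assumption \ref{ass}, find a weight that is $\rho$-equivalent for every system in $\mathcal S_\gamma(\CL)$, with $\rho$ as small as possible.

\medskip We denote the infimum of the achievable $\rho$ by $\rho_\gamma(\CL)\in[1,\infty]$.

\section{An Explicit Weight for Problem (PISLQ)}\label{sec3}

Here we show that the expert's optimality for an unknown cost already gives a bounded factor. Write $\|u\|^2=\E\int_0^\infty|u|_R^2dt$. For deterministic systems, the next lemma is the time-domain form of Kalman's inequality \cite{Kalman}.

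\begin{lemma}\label{lem:kalman}
Let $1\le\gamma<\infty$ and consider a system in $\mathcal S_\gamma(\CL)$. If $u$ is admissible and $u_\T$ starts from the same state, then $\|u-u_\T\|\le\gamma\|u-KX\|$.
\end{lemma}

\begin{proof}
By linearity, $u-u_\T$ is admissible from the zero state. Its trajectory is $X-X_\T$, so its deviation is the same $v$ as that of $u$. By \eqref{cost} and \eqref{cons},
\[
\|u-u_\T\|^2\le\J_{N_\T}(0;u-u_\T)=\E\int_0^\infty v^\top Q_{uu}(P_\T)v\,dt\le\gamma^2\|v\|^2.\qedhere
\]
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le\gamma<\infty$ and $N_\gamma=\frac{\gamma}{1+\gamma}K^\top RK$. The following hold for every system in $\mathcal S_\gamma(\CL)$.
\begin{enumerate}[1)]
\item The weight $N_\gamma$ is $(1+2\gamma)^2$-equivalent.
\item If $\CL$ is observable and $\rho>(1+2\gamma)^2$, then $N_\gamma+\varepsilon I$ is $\rho$-equivalent for some $\varepsilon>0$ depending only on $\CL,R,\gamma,\rho$.
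\item If $u$ is admissible and $\J_{N_\gamma}(x;u)\le\J_{N_\gamma}(x;u_\T)$, then $\J_{N_\T}(x;u)\le(1+2\gamma)^2\J_{N_\T}(x;u_\T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=cK^\top RK$ with $c>0$, so that $\J_N(x;u)=\|u\|^2+c\|KX\|^2$. Lemma \ref{lem:kalman} gives $\|u_\T\|\le(1+\gamma)\|u\|+\gamma\|KX\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{general}
\J_N(x;u_\T)=(1+c)\|u_\T\|^2\le(1+c)\Big((1+\gamma)^2+\frac{\gamma^2}{c}\Big)\J_N(x;u).
\end{equation}
For $c=\gamma/(1+\gamma)$ the factor is $(1+2\gamma)^2$, which proves 1).

If $\CL$ is observable, then $\J_{N_\gamma}(x;u_\T)$ is a positive definite form in $x$. Hence $\J_{N_\gamma+\varepsilon I}(x;u_\T)\le(1+\kappa\varepsilon)\J_{N_\gamma}(x;u_\T)$ for a constant $\kappa$ that does not depend on $x$ or $(B,D,F)$. Since $\J_{N_\gamma}\le\J_{N_\gamma+\varepsilon I}$, part 2) follows from 1).

For 3), keep $c=\gamma/(1+\gamma)$. We have $\|v\|^2\le(1+1/c)\J_{N_\gamma}(x;u)\le(1+c)^2\|u_\T\|^2/c$. By \eqref{cost},
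\[
\J_{N_\T}(x;u)-\J_{N_\T}(x;u_\T)\le\gamma^2\|v\|^2\le\frac{\gamma(1+2\gamma)^2}{1+\gamma}\|u_\T\|^2\le\big((1+2\gamma)^2-1\big)\J_{N_\T}(x;u_\T).\qedhere
\]
\end{proof}

\begin{remark}
Little is lost if $\gamma$ is unknown. By \eqref{general}, the weight $\frac12K^\top RK$ achieves the factor $(1+2\gamma)^2+\frac12(\gamma-1)^2\le\frac98(1+2\gamma)^2$ for all $\gamma$ at once.
\end{remark}

The weight $N_\gamma$ ignores the closed-loop dynamics. We show next that using them cannot improve the worst case.

\section{A Matching Lower Bound for Problem (PISLQ)}\label{sec4}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le\gamma<\infty$ and $1\le\rho<(1+2\gamma)^2$. There is an observable closed loop $\CL$ with $m=1$ and $R=1$ such that no positive semidefinite weight is $\rho$-equivalent for all systems in $\mathcal S_\gamma(\CL)$. For $\gamma=1$ it is noise-free. For $\gamma>1$ it is driven by finitely many Poisson processes. Consequently,
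\[
\sup_{\CL}\rho_\gamma(\CL)=(1+2\gamma)^2,
\]
where the supremum is over closed loops of all dimensions. The value is unchanged if only observable closed loops and positive definite weights are allowed.
\end{theorem}

We first find finitely many deterministic tests that no weight passes simultaneously. We then realize these tests by consistent systems that share one closed loop.

\subsection{A Family of Deterministic Tests}

On finitely supported sequences $x=(x_0,x_1,\dots)$, let $Z$ be the shift $(Zx)_j=x_{j+1}$, and put
\[
kx=\sum_{j\ge0}x_j,\qquad G=-\tfrac12(I+Z)(I-Z)^{-1},\quad\text{that is,}\quad (Gx)_j=-\tfrac12x_j-\sum_{i>j}x_i.
\]
Identify $\R^L$ with the sequences supported on $\{0,\dots,L-1\}$. It is invariant under $G$. The restrictions $G_L$ and $k_L$ form the Laguerre network of order $L$. The matrix $G_L$ is a single Jordan block with eigenvalue $-\frac12$, up to similarity, and $G_L+G_L^\top=-k_L^\top k_L$. For $\operatorname{Re}s\ge0$ and $z=(s-\frac12)/(s+\frac12)$,
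\begin{equation}\label{res}
(sI-G)^{-1}=\frac{(I-Z)(I-zZ)^{-1}}{s+\frac12},\qquad
S_b:=1+k(sI-G)^{-1}b=1+(1-z)\sum_{j\ge0}b_jz^j.
\end{equation}
In particular, $(G_L,k_L)$ is observable. Let $\|S_b\|_\infty$ be the maximum of $|S_b|$ on $|z|=1$. If $\one_j$ denotes the sequence of $j$ ones followed by zeros, then $S_{-\one_j}=z^j$.

Fix $\gamma,\rho\ge1$. A \emph{test} is a triple $(b,x,v)$, where $b$ and $x$ are finitely supported real sequences, $\|S_b\|_\infty\le\gamma$, and $v\in L^2(0,\infty)$. Let $M=(M_{ij})_{i,j\ge0}$ be a real symmetric matrix whose finite sections are positive semidefinite. Finite matrices are extended by zeros. Define
\[
\I_M(b,x,v)=\int_0^\infty\big(|\xi|_M^2+|k\xi+v|^2\big)dt,\qquad \dot\xi=G\xi+bv,\quad\xi(0)=x.
\]
We say that $M$ \emph{passes} the test if
\begin{equation}\label{pass}
\I_M(b,x,0)\le\rho\,\I_M(b,x,v).
\end{equation}

\begin{proposition}\label{prop:tests}
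If $\rho<(1+2\gamma)^2$, there is a finite family of tests such that every $M$ fails at least one of them.
\end{proposition}

The proof needs two lemmas. The first provides compactness.

\begin{lemma}\label{lem:growth}
Let $L\ge1$ and $\nu=2^8\rho L^6$. If $M$ passes the tests $(-\one_j,\one_j,\nu e^{-\nu t})$ for $1\le j\le L$, then $M_{L-1,L-1}\le(2^8\rho L^4)^2$.
\end{lemma}

\begin{proof}
Let $h=\max_{1\le j\le L}|\one_j|_M$, and let $x=\one_j$ attain the maximum. Each coordinate vector of $\R^L$ has $M$-seminorm at most $2h$. Thus $|y|_M\le2h\sqrt L\,|y|$ on $\R^L$.

We have $\|G_L\|\le L$, $\|e^{tG_L}\|\le1$ and $|x|\le\sqrt L$, so $|e^{tG}x-x|\le tL^{3/2}$. Hence $|e^{tG}x|_M\ge h/2$ for $t\le1/(4L^2)$, and
\[
\I_M(-x,x,0)\ge h^2/(16L^2).
\]
For $v=\nu e^{-\nu t}$, the Laplace transform of $\xi$ is $(s+\nu)^{-1}s(sI-G)^{-1}x$. By \eqref{res}, $\|s(sI-G_L)^{-1}\|\le2L$ on the imaginary axis. Plancherel's theorem gives $\int_0^\infty|\xi|^2dt\le2L^3/\nu$. Since $|k\xi+v|^2\le2L|\xi|^2+2v^2$,
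\[
\rho\,\I_M(-x,x,v)\le\rho\Big(\frac{8h^2L^4}{\nu}+\frac{4L^4}{\nu}+\nu\Big)\le\frac{h^2}{32L^2}+2\rho\nu.
\]
Now \eqref{pass} yields $h^2\le64L^2\rho\nu$, that is, $2h\le2^8\rho L^4$.
\end{proof}

For $r>1$, let $\mathcal X_r$ be the Banach space of complex sequences with $\sum_jr^j|x_j|<\infty$. On it $\|Z\|\le1/r$. Hence $G$ is bounded, its spectrum lies in the open left half-plane, $\|e^{tG}\|$ decays exponentially, and \eqref{res} remains valid. If $M$ passes all tests, its entries grow at most polynomially by Lemma \ref{lem:growth}, so $M$ is a bounded form on $\mathcal X_r$. For fixed $v$, the functional $\I_M$ is then continuous in $(b,x)\in\mathcal X_r^2$.

\begin{lemma}\label{lem:extend}
If $M$ passes all tests, then \eqref{pass} holds for every real $b\in\mathcal X_r$ with $\|S_b\|_\infty\le\gamma$, every $x\in\mathcal X_r$ and every complex $v\in L^2(0,\infty)$.
\end{lemma}

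\begin{proof}
Both sides of \eqref{pass} split into the contributions of the real and imaginary parts of $(x,v)$, and $x$ is the limit of its truncations. It remains to approximate $b$ by finitely supported real $c$ with $\|S_c\|_\infty\le\gamma$.

If $\gamma>1$, then $\|S_{(1-\varepsilon)b}\|_\infty\le(1-\varepsilon)\gamma+\varepsilon<\gamma$, so long truncations of $(1-\varepsilon)b$ suffice.

If $\gamma=1$, put $b'=(1-\varepsilon)b-\frac\varepsilon2\one_1$, so that $S_{b'}=(1-\varepsilon)S_b+\varepsilon(1+z)/2$. For real $c\in\mathcal X_r$, let $\psi_c(\theta)$ be the value of $1-|S_c|^2$ at $z=e^{\mathrm i\theta}$. Then
\[
\psi_{b'}(\theta)\ge\varepsilon\big(1-\cos(\theta/2)\big)\ge\varepsilon\theta^2/10,\qquad|\theta|\le\pi.
\]
Each $\psi_c$ is even and vanishes at $0$, and $\psi_c''$ depends continuously on $c$ in the uniform norm. By Taylor's formula, $|\psi_c(\theta)-\psi_{b'}(\theta)|\le\varepsilon\theta^2/10$ whenever $c$ is a long enough truncation of $b'$. For such $c$ we have $\|S_c\|_\infty\le1$. In both cases, let $\varepsilon\to0$.
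\end{proof}

We also use Fatou's theorem in the following form \cite[Chapter V]{SNF}: a bounded holomorphic function from the unit disc to a separable Hilbert space has nontangential limits in norm at almost every boundary point. A conformal map from a half-disc onto the disc extends conformally across the open diameter. Hence the same conclusion holds on a half-disc, at almost every point of its diameter.

\begin{proof}[Proof of Proposition \ref{prop:tests}]
Suppose that every finite family of tests is passed by some matrix. We show that $\rho\ge(1+2\gamma)^2$.

\emph{Step 1: one matrix passes all tests.} Choose a sequence of tests that contains all those of Lemma \ref{lem:growth} and, for each $L$, a dense subset of the tests with $b,x\in\R^L$. Let $M^{(i)}$ pass the first $i$ of them. By Lemma \ref{lem:growth} and semidefiniteness, each entry of $M^{(i)}$ is bounded in $i$. A subsequence therefore converges entrywise to some $M$. A test involves only finitely many entries, so $M$ passes every test in the sequence. By density it passes all tests.

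\emph{Step 2: a holomorphic function.} For $\operatorname{Re}p>0$, put $a=(p-\frac12)/(p+\frac12)$ and $\phi_p=(1-a)(1,a,a^2,\dots)$. Then
\[
G\phi_p=-p\phi_p,\qquad k\phi_p=1,\qquad\phi_{\bar p}=\overline{\phi_p}.
\]
Any finite set of these vectors lies in some $\mathcal X_r$. Let $\mathcal H$ be the separable Hilbert space obtained from the finitely supported complex sequences by factoring out the null vectors of $|\cdot|_M$ and completing. Let $f(p)$ be the image of $\phi_p$ in $\mathcal H$. Since $M_{jj}$ grows at most polynomially, $f$ is holomorphic on the right half-plane. Put $g(p)=(1+\|f(p)\|^2)^{1/2}$. Then $g(\bar p)=g(p)$ and
\begin{equation}\label{free}
\I_M(b,\phi_p,0)=\frac{g(p)^2}{2\operatorname{Re}p}.
\end{equation}

\emph{Step 3: actuating one pair of modes.} Let $p=\mu+\mathrm i\omega$ with $0<\mu\le1$ and $1\le\omega\le3$. Put
\[
\beta=(1+\gamma)\mu\,\frac{p}{\mathrm i\omega},\qquad b=-\beta\phi_p-\bar\beta\phi_{\bar p}.
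\]
This $b$ is real. Since $\beta+\bar\beta=2(1+\gamma)\mu$ and $\beta\bar p+\bar\beta p=0$,
\[
S_b=1-\frac{2(1+\gamma)\mu s}{(s+p)(s+\bar p)}=\frac{1-\gamma}2+\frac{1+\gamma}2\cdot\frac{(s-p)(s-\bar p)}{(s+p)(s+\bar p)}.
\]
The last fraction has modulus one on the imaginary axis, so $\|S_b\|_\infty\le\gamma$.

Take real numbers $\alpha,w$ and $q>0$ with $q\ne1$. Set $p'=q\mu+\mathrm i\omega$, $v(t)=we^{-p't}$ and
\[
x=\alpha\phi_{p'}+\frac{w\beta}{p'-p}\phi_p+\frac{w\bar\beta}{p'-\bar p}\phi_{\bar p}.
\]
Then $(G+p'I)x=-bw$. Hence $\xi(t)=e^{-p't}x$ and
\begin{equation}\label{forced}
2q\mu\,\I_M(b,x,v)=|x|_M^2+|kx+w|^2.
\end{equation}
With $\sigma=(1+\gamma)w/(q-1)$, we have
\[
x=\alpha\phi_{p'}+\big(\sigma+O(\mu)\big)\phi_p+O(\mu)\phi_{\bar p}.
\]
Here and below, the constants in $O(\mu)$ depend only on $\gamma,\rho,q,w$. By Lemma \ref{lem:extend}, inequality \eqref{pass} holds for $(b,x,v)$. Multiply it by $2q\mu$ and take square roots. Using \eqref{free}, \eqref{forced} and the triangle inequality on both sides, we get
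\begin{equation}\label{key}
\Big||\alpha|g(p')-\sqrt q\,|\sigma|g(p)\Big|\le\sqrt\rho\,\Big(\|\alpha f(p')+\sigma f(p)\|^2+(\alpha+\sigma+w)^2\Big)^{1/2}+O(\mu)g(p).
\end{equation}

\emph{Step 4: fast inputs bound $f$.} Take $\alpha=0$, $q=9\rho$ and $w=(q-1)/(1+\gamma)$, so that $\sigma=1$. Then \eqref{key} gives
\[
3\sqrt\rho\,g(p)\le\sqrt\rho\,\big(g(p)+1+w\big)+O(\mu)g(p).
\]
Thus $g(p)\le1+w$ for all sufficiently small $\mu$, uniformly in $\omega\in[1,3]$. So $f$ is bounded on a half-disc centered at $2\mathrm i$. By Fatou's theorem, there is $\omega\in[1,3]$ such that $f(\mu+\mathrm i\omega)$ converges in norm to some $f_*$ as $\mu\to0$.

\emph{Step 5: slow inputs give the constant.} Fix this $\omega$ and take $\alpha=1$, $w=2/(1+2\gamma)$ and $0<q<1$. As $\mu\to0$, both $f(p)$ and $f(p')$ tend to $f_*$. Pass to this limit in \eqref{key}, and then let $q\to0$. We have
\[
\sqrt q\,\sigma\to0,\qquad1+\sigma\to-\frac1{1+2\gamma},\qquad1+\sigma+w\to\frac1{1+2\gamma}.
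\]
Therefore
\[
\big(1+\|f_*\|^2\big)^{1/2}\le\frac{\sqrt\rho}{1+2\gamma}\big(1+\|f_*\|^2\big)^{1/2},
\]
which means $\rho\ge(1+2\gamma)^2$.
\end{proof}

\subsection{Realization of the Tests by Consistent Systems}

For $b\in\R^L$ and $\Pi\in\Sy^L$, consider the quadratic form
\[
\Omega(\xi,v)=\gamma^2v^2-(k_L\xi+v)^2-2\xi^\top\Pi(G_L\xi+bv),\qquad(\xi,v)\in\R^{L+1}.
\]
The KYP lemma \cite[Theorem 1]{Rantzer} gives two facts. If $\|S_b\|_\infty<\gamma$, then $\Omega$ is positive definite for some $\Pi$. If $\|S_b\|_\infty\le\gamma$ and $(G_L,b)$ is controllable, then $\Omega$ is positive semidefinite for some $\Pi$. The pair $(G_L,b)$ is controllable exactly when $b_{L-1}\ne0$.

\begin{lemma}\label{lem:real}
Consider finitely many tests with $b,x\in\R^L$. If $\gamma>1$, assume that $\|S_b\|_\infty<\gamma$ for each of them. Then there are an observable single-input closed loop $\CL$, with $R=1$, and a continuous map $N\mapsto M(N)\in\Sy^L_+$ on its weights, with the following property. For each test $\tau$ in the family there are systems $\Sigma_{\tau,i}\in\mathcal S_\gamma(\CL)$, $i\ge1$, such that
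\[
M(N)\text{ fails }\tau\quad\Longrightarrow\quad N\text{ is not $\rho$-equivalent for $\Sigma_{\tau,i}$, for all large $i$.}
\]
The closed loop is noise-free if $\gamma=1$, and is driven by finitely many Poisson processes otherwise.
\end{lemma}

\begin{proof}
\emph{Case $\gamma=1$.} Take $A_K=G_L$, $K=k_L$, no noise, and $M(N)=N$. For the system $(b,0,0)$ and a deterministic deviation $v$, the cost is $\I_N(b,x,v)$, which is continuous in $b$. Failure of \eqref{pass} is a strict inequality. So it suffices to show that each $b$ with $\|S_b\|_\infty\le1$ is a limit of vectors $b'$ with $(b',0,0)\in\mathcal S_1(\CL)$.

Replacing $b$ by $(1-\varepsilon)b-\varepsilon\one_L$, we may assume that $b_{L-1}\ne0$. Choose $\Pi$ with $\Omega\ge0$. The coefficient of $v^2$ in $\Omega$ is zero, so
\[
\Pi b=-k_L^\top,\qquad N_0:=-G_L^\top\Pi-\Pi G_L-k_L^\top k_L\ge0.
\]
Thus $\Pi=P_{N_0}\ge P_0=I$. The vectors $-P_{N_0+\varepsilon I}^{-1}k_L^\top$ satisfy \eqref{cons} with $N_\T=N_0+\varepsilon I$, and they tend to $b$ as $\varepsilon\to0$.

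\emph{Case $\gamma>1$.} For each test, choose $\Pi$ with $\Omega$ positive definite. Setting $v=0$ shows that $G_L^\top\Pi+\Pi G_L<0$, so $\Pi>0$. The family is finite, so there are $\kappa,\varepsilon>0$ such that, for all its members,
\[
\Omega(\xi,v)\ge2\kappa(|\xi|^2+v^2),\qquad\varepsilon^2\Pi_{00}<\kappa.
\]
Let $\pi_*,\pi_0,\dots,\pi_L$ be independent compensated Poisson processes of unit intensity. Take the state $X=(\xi,\eta)\in\R^L\times\R^{L+1}$ and the gain $K=(k_L,0)$. For $0<\delta\le1$, consider the following system of the form \eqref{dev}:
\begin{equation}\label{hard}
\left\{\begin{aligned}
d\xi&=(G_L\xi+bv)dt+\varepsilon\one_1\sum_{j=0}^L\eta_j(t-)\,d\pi_j,\\
d\eta&=-\tfrac12\eta\,dt+\begin{bmatrix}\xi(t-)\\ \delta v\end{bmatrix}d\pi_*.
\end{aligned}\right.
\end{equation}
Its closed loop $\CL$ is obtained by setting $v=0$, and does not depend on $b$ or $\delta$.

We check consistency. Define $U\in\Sy^{L+1}$ by $|(\xi,\delta v)|_U^2=\Omega(\xi,v)-\kappa|\xi|^2$. Since $\delta\le1$, we have $U\ge\kappa I$. Hence
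\[
P_\T=\diag(\Pi,U),\qquad N_\T=\diag\big(\kappa I,\;U-\varepsilon^2\Pi_{00}I\big)
\]
are positive definite. Along \eqref{hard}, the drift of $X^\top P_\T X$ is
\[
2\xi^\top\Pi(G_L\xi+bv)+\varepsilon^2\Pi_{00}|\eta|^2-|\eta|_U^2+\Omega(\xi,v)-\kappa|\xi|^2
=\gamma^2v^2-(KX+v)^2-|X|_{N_\T}^2.
\]
Comparing coefficients gives \eqref{cons}, with $Q_{uu}(P_\T)=\gamma^2$. Lemma \ref{lem:lyap} shows that $K$ is a stabilizer.

To check observability, suppose that $v=0$ and $k_L\xi\equiv0$. Taking means gives $k_Le^{tG_L}\xi(0)\equiv0$, so $\xi(0)=0$. At a jump of $\pi_j$, the process $k_L\xi$ jumps by $\varepsilon\eta_j(t-)$. Hence $\E\int_0^\infty|\eta|^2dt=0$, and $\eta(0)=0$.

Finally, start from $(x,0)$ and apply a deterministic $v$. Then $\E X=(\bar\xi,0)$, where $\dot{\bar\xi}=G_L\bar\xi+bv$ and $\bar\xi(0)=x$. The centered process $Y=X-\E X$ starts at zero and obeys the closed-loop equation, with the extra term $(\bar\xi,\delta v)\,d\pi_*$ in its second block. Let $N_{11}$ be the $\xi$-block of $N$, and let $P_{22}\ge0$ be the $\eta$-block of $P_N$. Since $\E Y=0$, It\^o's formula for $Y^\top P_NY$ gives
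\[
\E\int_0^\infty|Y|_{N+K^\top K}^2dt=\int_0^\infty|(\bar\xi,\delta v)|_{P_{22}}^2dt.
\]
The cost of $u=KX(t-)+v$ is therefore
\[
\int_0^\infty\Big(|\bar\xi|_{N_{11}}^2+|(\bar\xi,\delta v)|_{P_{22}}^2+(k_L\bar\xi+v)^2\Big)dt.
\]
Define $M=M(N)$ by $|\xi|_M^2=|\xi|_{N_{11}}^2+|(\xi,0)|_{P_{22}}^2$. The expert's cost is $\I_M(b,x,0)$, and the cost of $u$ tends to $\I_M(b,x,v)$ as $\delta\to0$. So we may take $\Sigma_{\tau,i}$ to be \eqref{hard} with $\delta=1/i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\gamma=1$, let $\gamma'=1$. Otherwise choose $\gamma'\in(1,\gamma)$ with $\rho<(1+2\gamma')^2$. Apply Proposition \ref{prop:tests} with $\gamma'$ in place of $\gamma$, and apply Lemma \ref{lem:real} to the resulting tests. For each $N$, the matrix $M(N)$ fails one of them. Hence $N$ is not $\rho$-equivalent for some system in $\mathcal S_\gamma(\CL)$. The statements about the supremum follow from this and Theorem \ref{thm:upper}.
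\end{proof}

In Theorem \ref{thm:lower} the unfavorable system depends on the chosen weight, so randomization might seem to help. The output of a learner that uses only demonstrations and private randomness has the same law on every consistent system. The next result therefore covers all such learners, if the number of inputs may grow.

\begin{corollary}[Randomized learners]\label{cor:random}
Let $1\le\gamma<\infty$, $1\le\rho<(1+2\gamma)^2$ and $\theta<1$. There are $m$ and an observable closed loop $\CL$ with $R=I_m$ such that the following holds. For every probability distribution of the weight $N\ge0$, there is a system in $\mathcal S_\gamma(\CL)$ for which $N$ fails to be $\rho$-equivalent with probability greater than $\theta$.
\end{corollary}

\begin{proof}
Let $T$ be the number of tests in the preceding proof, and choose $m$ with $(1-1/T)^m<1-\theta$. Let $\CL$ be the direct sum of $m$ independent copies of the closed loop built there. Direct sums of consistent systems satisfy \eqref{cons}, with block diagonal $N_\T$ and $P_\T$. If the initial state and the deviation are supported in block $j$, the other blocks stay at zero. The cost then involves only the diagonal block $N^j$ of $N$.

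Draw tests $\tau_1,\dots,\tau_m$ uniformly, independently of each other and of $N$. Given $N$, each $M(N^j)$ fails $\tau_j$ with probability at least $1/T$. By Fubini's theorem we can fix $\tau_1,\dots,\tau_m$ so that, with probability greater than $\theta$, some $M(N^j)$ fails $\tau_j$. On this event, $N$ is not $\rho$-equivalent for $\bigoplus_j\Sigma_{\tau_j,i}$ for all large $i$. By Fatou's lemma, one sufficiently large $i$ works with probability greater than $\theta$.
\end{proof}

\section{Examples}\label{sec5}

We begin with the numerical example of \cite[Section 5]{Du}. There $R=5$, $D=(0.05,0.04)^\top$ and $F=0$, and the reported $P_\T$ gives $Q_{uu}(P_\T)\approx5.0162$. By Theorem \ref{thm:upper}, a multiple of $K^\top RK$ is $9.02$-equivalent for that system, with no experiment.

The next result shows that, without noise, a fixed loss occurs for every observable closed loop.

\begin{proposition}\label{prop:32}
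If $\CL$ is noise-free and observable, then $3/2\le\rho_1(\CL)\le9$. If also $n=m=1$, then $\rho_1(\CL)=3/2$. The bound $9$ cannot be lowered on this class.
\end{proposition}

\begin{proof}
The claims about $9$ are Theorems \ref{thm:upper} and \ref{thm:lower} with $\gamma=1$. Change coordinates so that $R=I$ and $P_0=I$, that is, $A_K+A_K^\top=-K^\top K$. Let $N$ be $\rho$-equivalent on $\mathcal S_1(\CL)$. The matrices $B=-P_{\varepsilon I}^{-1}K^\top$ give consistent systems. They tend to $0$ as $\varepsilon\to\infty$ and to $-K^\top$ as $\varepsilon\to0$. By continuity, the defining inequality also holds for these two limits, for all deterministic $v\in L^2$.

Sum it over the initial states given by the columns of $K^\top$, and write $\kappa=\tr K^\top K>0$. For the expert, the summed matrix $\int_0^\infty XX^\top dt$ equals $I$, so the total cost is $\kappa+\tr N$. For $B=0$, the control $u=0$ has total cost $\tr N$. For $B=-K^\top$, the control $u=2KX$ gives the drift matrix $A'=A_K-K^\top K$. It satisfies $A'+A'^\top=-3K^\top K$ and is Hurwitz by observability. The summed matrix is now $I/3$, and the total cost is $(4\kappa+\tr N)/3$. Thus
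\[
\kappa+\tr N\le\rho\tr N,\qquad3(\kappa+\tr N)\le\rho(4\kappa+\tr N).
\]
Three times the first inequality plus the second gives $\rho\ge3/2$.

If $n=m=1$, every system in $\mathcal S_1(\CL)$ has $B=-\theta K$ with $\theta=1/P_\T\in(0,1)$. Take $N=2K^2$ and put $y=KX$. Then
\[
\frac d{dt}(2X^2)+NX^2+u^2=y^2+2(1-2\theta)yv+v^2\ge0.
\]
Hence $\J_N(x;u)\ge2x^2$, while $\J_N(x;u_\T)=3x^2$.
\end{proof}

Controlled jumps change this picture already in dimension two.

\begin{proposition}\label{prop:inf}
Let $n=2$, $m=1$, $R=1$, $K=(1,0)$, $A_K=-I$, $C_K=0$ and $E_K=\diag(1,0)$, with one Poisson process of unit intensity. Then $\rho_\infty(\CL)=\infty$.
\end{proposition}

\begin{proof}
For $\beta,w>0$, take $D=0$ and
\[
B=\begin{bmatrix}-2\beta\\ \beta/w\end{bmatrix},\quad
F=\begin{bmatrix}0\\ (5\beta-1)/w\end{bmatrix},\quad
P_\T=\begin{bmatrix}3&w\\ w&2w^2\end{bmatrix},\quad
N_\T=\begin{bmatrix}2&2w\\ 2w&4w^2\end{bmatrix}.
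\]
The last two matrices are positive definite, and $\mathcal L(P_\T)+N_\T+K^\top K=0$. Also $B^\top P_\T=(-5\beta,0)$ and $F^\top P_\T E_K=(5\beta-1,0)$, so $\mathcal B(P_\T)+K=0$. Hence this system lies in $\mathcal S_\infty(\CL)$.

Start from $x=(1,0)^\top$. The expert's cost is $N_{11}+1$. Under $u=2X_1(t-)$ we have $\E\int_0^\infty X_1^2dt=1/(1+4\beta)$, and $X_2$ is proportional to $1/w$. As $w\to\infty$, the cost of this control tends to $(N_{11}+4)/(1+4\beta)$. Any achievable $\rho$ therefore satisfies $\rho\ge(1+4\beta)/4$ for all $\beta>0$.
\end{proof}

\section{Conclusion}\label{sec6}

We have measured the price of removing the probing noise from model-free IRL for LQ problems with Poisson jumps. When the control weight is known and $Q_{uu}\le\gamma^2R$, exact equivalence must be replaced by equivalence up to the factor $(1+2\gamma)^2$. This factor is attained without trajectory data, and unlimited demonstrations cannot reduce it uniformly over all dimensions. Our lower bound uses compactness and gives no explicit state dimension. The best constant in a fixed dimension $n\ge2$, and the power of randomized learners with a single input, remain open.

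\end{document}
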